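\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\begin{center}{\Large\bf
Stability of Networks of Gated Batch-Service Queues

\smallskip

and Its Heavy-Traffic Boundary in a Two-Station Loop

}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
This paper studies single-class open networks in which every server
takes all waiting customers as one batch, spends on it an overhead plus
one service time per customer, and releases its members together.
Arrivals are Poisson, routing is Markovian, and all times are
independent with finite means. We prove that the usual traffic
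condition guarantees stability on a given routing graph if and only if
the graph has no cycle through two or more stations. For two stations
without self-loops, it guarantees stability whenever the round-trip
probability is at most $1/\sqrt{2}$, and this constant is best
possible. For the two-station feedback loop whose entrance station is
the more heavily loaded, we determine the heavy-traffic stability
boundary in closed form, for all feedback probabilities outside an
explicit sequence. We also show that every network satisfying the
traffic condition can be stabilized by slowing servers down.

\section{Introduction}

We consider an open network of $K$ single-server stations with one
class of customers. External arrivals at station $j$ form a Poisson
process with rate $\lambda_j \geq 0$, where $\sum_j \lambda_j > 0$.
Station $j$ is operated as follows.
\begin{itemize}
\item[(i)]
A free server who finds $k \geq 1$ waiting customers serves all of them
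as one batch. This takes $H_1+\cdots+H_k+V$, where the $H_n>0$ have a
common distribution with mean $1/\mu_j<\infty$ and $V \geq 0$ has a
finite mean. Both distributions may depend on $j$.
\item[(ii)]
The $k$ customers depart together at the end of the service. Each of
them moves to station $i$ with probability $P_{ji}$ and leaves the
network with the remaining probability.
\item[(iii)]
A free server who finds nobody waits for the next arrival.
\end{itemize}
All these random elements are independent, and $P^n \to O$. If several
services end at the same time, their customers are routed before new
batches are formed. Let $\Lambda_j$ solve
$\Lambda_j=\lambda_j+\sum_i \Lambda_i P_{ij}$. The \textit{traffic
condition} is
\begin{equation}
\rho_j=\Lambda_j/\mu_j<1, \qquad j=1,2,\ldots,K.
\label{eq:traffic}
\end{equation}
Let $L(t)$ denote the number of customers in the network. We call the
network \textit{stable} if the busy cycle, from an arrival at the empty
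network until the network is empty again, has a finite mean. We call it
\textit{unstable} if, starting empty, $\liminf_{t\to\infty}L(t)/t>0$
with positive probability.

For $K=1$ and $P=O$, this is the batch-service queue solved by Takine
\cite{Takine26} through the gated-service M/GI/1 queue with single
vacations. With constant $H$ and $V$, it is Inoue's model of a GPU
inference server \cite{Inoue21}; see also \cite{Aldous01}. This single
queue is stable under (\ref{eq:traffic}), however large $\E[V]$ is.
Single-class networks without batching are also stable under
(\ref{eq:traffic}) \cite{Baccelli94,Meyn94}, and the classical
counterexamples \cite{Bramson94,Kumar90,Rybko92} use several classes.
Networks with bounded batches or with setups are stabilized in
\cite{DaiJennings04,DaiLi03}. For inference servers with a bounded
batch budget, \cite{Dai25} proves throughput optimality under acyclic
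routing and gives a multiclass counterexample under cyclic routing.
These results do not cover our model, where one server may hold back a
positive fraction of all customers until its batch ends.

We ask when the stability of the single queue carries over to a
network. Section \ref{section:fluid} introduces a fluid model that
retains the batches. Section \ref{section:sufficient} shows that
(\ref{eq:traffic}) suffices in three cases: the only cycles are
self-loops; no station can be overloaded by its predecessors working at
full speed; or $K=2$, $P_{11}=P_{22}=0$, and $P_{12}P_{21}\leq
1/\sqrt2$. Section \ref{section:loop} treats two stations in series
with feedback probability $p$ and $\rho_2\leq\rho_1$. Theorem
\ref{theorem:loop} gives the exact stability boundary as $\rho_1\to1$,
for $p^2\notin\{2/3,4/5,6/7,\ldots\}$. Unstable loads satisfying
(\ref{eq:traffic}) exist for every such $p>1/\sqrt2$. Section
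\ref{section:graphs} applies these results to characterize the routing
graphs on which (\ref{eq:traffic}) always implies stability. The last
section lists the cases that remain open.

Throughout, $c$ denotes a finite positive constant that depends only on
$(\lambda_j)$, $(\mu_j)$, and $P$, and may change from line to line.

\section{Fluid solutions}\label{section:fluid}

As observed in \cite{Takine26}, a batch-service queue forms its batches
at the epochs when the corresponding vacation queue closes its gate. In
the latter, customers leave one by one and $V$ is a vacation. We use
this correspondence to split the content of station $j$ into the part
$Q_j$ that would still be present in the vacation queue and the part
$\xi_j$ that is finished but held back. Crediting the held customers to
their destinations in advance yields a quantity $Z_j$ without large
jumps.

Formally, suppose that each station $j$ is given a countable family of
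disjoint bounded intervals $(s,s')$ with $s'>0$, called \textit{batches}.
The \textit{size} of such a batch is $\mu_j(s'-s)$. Station $j$ is
\textit{busy} at $t\geq0$ if $s\leq t<s'$ for one of its batches. We set
$\xi_j(t)=\mu_j(t-s)$ in that case and $\xi_j(t)=0$ otherwise, so that
$\xi_j$ is right-continuous with left limits. Let $Y_j$ be
nondecreasing and $\mu_j$-Lipschitz with $Y_j(0)=0$, and let
\begin{equation}
Z_j(t)=Z_j(0)+\lambda_j t+\sum_i P_{ij}Y_i(t)-Y_j(t),
\qquad
Q_j(t)=Z_j(t)-\sum_i P_{ij}\xi_i(t).
\label{eq:ZQ}
\end{equation}
These data form a \textit{fluid solution} if the following hold for all $j$.
\begin{itemize}
\item[(F1)] If station $j$ is not busy at $t$, then $Q_j(t)=0$.
\item[(F2)] While station $j$ is busy with a batch $(s,s')$, $Y_j$ has
slope $\mu_j$ and $Q_j(t)\geq\mu_j(s'-t)$.
\item[(F3)] A batch $(s,s')$ with $s>0$ has size
$Z_j(s)-\sum_iP_{ij}\hat\xi_i$, where each $\hat\xi_i$ equals
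$\xi_i(s-)$ or $\xi_i(s)$.
\end{itemize}
Condition (F3) says that a batch takes all fluid that arrived before
$s$ and is still waiting. A delivery made exactly at $s$ is either
taken whole or left whole for the next batch.

We record some consequences. Station $j$ is busy if and only if
$Q_j>0$. For a batch starting at $s>0$,
\begin{equation}
Q_j(s-)\leq\mbox{size}\leq Q_j(s)\leq Z_j(s),
\label{eq:size}
\end{equation}
and the upper bounds also hold for $s=0$. If $\xi_j(t-)=0$, then $t$ is
approached from the left by times when $j$ is not busy or by starts of
arbitrarily small batches. Hence
\begin{equation}
\xi_j(t-)=0\ \Rightarrow\ Q_j(t-)=0.
\label{eq:left}
\end{equation}
The total content $L=\sum_j(Q_j+\xi_j)$ bounds the size of every batch
in service. Since each $Y_j-\xi_j$ is nondecreasing, we have
\begin{equation}
L(t)\leq L(s)+(t-s)\sum_j\lambda_j, \qquad s\leq t.
\label{eq:growth}
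\end{equation}
Finally, the class of fluid solutions is preserved by shifting time
forward and by scaling time and content by a common factor.

We now relate fluid solutions to the network. Let $r_n\to\infty$, and
for each $n$ take a sample path, observed from an epoch that we call
time 0. We call the sequence \textit{regular} if $L(0)=O(r_n)$ and, for
every $T$, the following hold uniformly with errors $o(r_n)$.
\begin{itemize}
\item An interval of length $t$ in $[0,Tr_n]$ contains $\lambda_jt$
external arrivals at station $j$.
\item Among the batches of station $j$ that overlap $[0,Tr_n]$, any $k$
consecutive customers have $H$'s summing to $k/\mu_j$, and $P_{ji}k$ of
them are routed to $i$.
\item The overhead $V$ of each of these batches is zero.
\end{itemize}

\begin{lemma}\label{lemma:limit}
Divide time and numbers of customers in a regular sequence by $r_n$.
Along a subsequence, there is a fluid solution with the following
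properties. Its batches are the limits of the actual batches of
nonvanishing length. The number of customers at station $j$ converges
to $Q_j(t)+\xi_j(t)$ at every $t>0$ at which no fluid batch ends. The
number in the network is at least $\sum_jZ_j(t)-o(1)$, locally
uniformly in $t$.

The same holds if transfers between stations take times $o(r_n)$,
provided that nobody is in transit at time 0, order is preserved on
each link, and customers who enter a link together leave it together.
\end{lemma}

\begin{lemma}\label{lemma:criterion}
If every fluid solution satisfies $L(t)=0$ for some $t\leq cL(0)$, the
network is stable.
\end{lemma}

These lemmas adapt the fluid-limit method of
\cite{Dai95,Rybko92,Stolyar95} to unbounded batches. They are proved in
Appendices \ref{appendix:limit} and \ref{appendix:criterion}.

\begin{lemma}\label{lemma:busy}
Under (\ref{eq:traffic}), in any fluid solution and for any $j$ and
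$t$, there is a time in $[t,t+cL(t)]$ when station $j$ is not busy.
\end{lemma}

\begin{proof}
The $j$th element of $(I-P^{\top})^{-1}Z$ lies in $[0,cL]$. By
(\ref{eq:ZQ}), its derivative is $\Lambda_j-Y_j'$, which equals
$\Lambda_j-\mu_j<0$ while $j$ is busy.
\end{proof}

\section{Sufficient conditions for stability}\label{section:sufficient}

\begin{theorem}\label{theorem:acyclic}
If (\ref{eq:traffic}) holds and the stations can be numbered so that
$P_{ij}=0$ for $i>j$, the network is stable.
\end{theorem}

\begin{proof}
Suppose that, in a fluid solution, stations $1,\ldots,j-1$ are empty
from a time $t_0\leq cL(0)$ on. After $t_0$, the $j$th element of
$(I-P^{\top})^{-1}Z$ equals $Z_j/(1-P_{jj})$, and station $j$ is busy
whenever $Z_j=Q_j+P_{jj}\xi_j$ is positive. Thus $Z_j$ decreases at a
fixed rate until it vanishes, and it then stays at zero. Station $j$ is
therefore empty from a time $t_1\leq cL(0)$ on. Induction and Lemma
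\ref{lemma:criterion} complete the proof.
\end{proof}

The next result allows arbitrary routing. Its proof bounds bursts by a
linear contraction, in the spirit of network calculus \cite{Cruz91}.

\begin{theorem}\label{theorem:drift}
If (\ref{eq:traffic}) holds and
\begin{equation}
\lambda_j+\sum_i\mu_iP_{ij}\leq\mu_j,\qquad j=1,2,\ldots,K,
\label{eq:drift}
\end{equation}
the network is stable.
\end{theorem}

\begin{proof}
Let $w_j\geq1$ solve $w_j=1+\sum_iw_iP_{ij}$, and choose $\theta\in(0,1)$
with $\sum_iw_iP_{ij}\leq\theta w_j$ for all $j$. In a fluid solution,
let $b_j(t)$ be the size of the batch in service at $j$, or zero if
there is none. The quantity
\[
M(t)=\max_j\,\max\{Z_j(t),b_j(t)\}/w_j
\]
is within constant factors of $L(t)$. We use three facts. By
(\ref{eq:drift}), $Z_j$ is nonincreasing while $j$ is busy. When $j$ is
not busy, $Z_j(t)=\sum_iP_{ij}\xi_i(t)\leq\theta w_jM(t)$. A new batch
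has size at most $Z_j$.

It follows that $M^*=\sup_{t\leq T}M(t)$ satisfies
$M^*\leq\max\{M(0),\theta M^*\}$ for every $T$, so that $M(t)\leq M(0)$
for all $t$. By Lemma \ref{lemma:busy}, $Z_j\leq\theta w_jM(0)$ for all
$j$ from a time $t_0\leq cM(0)$ on. The batches in service at $t_0$ end
within a further time $cM(0)$, after which $M\leq\theta M(0)$.
Iterating this and using (\ref{eq:growth}), we obtain $L(t)=0$ for some
$t\leq cM(0)/(1-\theta)$. Lemma \ref{lemma:criterion} applies.
\end{proof}

For two stations, condition (\ref{eq:drift}) can be replaced by a
condition on the routing alone.

\begin{theorem}\label{theorem:two}
Let $K=2$, $P_{11}=P_{22}=0$, and $P_{12}P_{21}\leq1/\sqrt2$. If
(\ref{eq:traffic}) holds, the network is stable.
\end{theorem}

\begin{proof}
By Theorem \ref{theorem:acyclic}, we may assume $q=P_{12}P_{21}>0$. We
number the stations so that $\rho_2\leq\rho_1$, and we divide all fluid
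quantities of station $j$ by $\mu_j$. Both service rates then become
one, and $\lambda_j$, $P_{12}$, $P_{21}$ are replaced by
\[
\ell_j=\lambda_j/\mu_j,\qquad
\alpha=P_{12}\mu_1/\mu_2,\qquad
\beta=P_{21}\mu_2/\mu_1,
\]
where $\alpha\beta=q$. Let $a=\ell_2+\alpha$. From
$a\rho_1\leq\ell_2+\alpha\rho_1=\rho_2\leq\rho_1$ and
$\ell_1+\beta\ell_2=(1-q)\rho_1<1-q$, we have
\begin{equation}
0<a\leq1,\qquad \ell_1+\beta a<1.
\label{eq:a}
\end{equation}
We define
\[
W=Z_1+\beta Z_2,\qquad U=\beta(1+a)Z_2,\qquad\kappa=q(1+a).
\]
By (\ref{eq:a}), $W$ decreases while station 1 is busy, and
$Z_2'\leq a-1\leq0$ while station 2 is busy. We claim that there is
$\theta<1$ for which the following hold, provided that the time $s$ in
(a) and (c) is positive.
\begin{itemize}
\item[(a)] If station 1 is not busy at $t$, then $W(t)=0$ or
$W(t)\leq U(s)$, where $s$ is the start of the batch in service at
station 2.
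\item[(b)] If station 2 is not busy at $t$, then $U(t)\leq\kappa u$,
where $u\geq0$ is the size of the batch in service at station 1.
\item[(c)] If station 1 starts a batch of size $u$ at $t$, then
$\kappa u\leq\theta\max\{W(t),U(s)\}$, where
\[
v=\xi_1(t-),\qquad t_0=t-v,\qquad g=\xi_2(t_0-),\qquad s=t_0-g.
\]
\end{itemize}
In (a), $W(t)=0$ unless station 2 is busy. If it is busy, we have
$Z_1(t)=\beta(t-s)$, $Z_2(t)\leq Z_2(s)-(1-a)(t-s)$, and $t-s\leq
Z_2(s)$, which give the bound. In (b), we have $Z_2(t)=\alpha\xi_1(t)$.

To prove (c), let $R=Y_2(t)-Y_2(s)-\xi_2(t)$ be the amount released by
station 2 in $[t_0,t]$, and let $S=Z_2(t)+\xi_2(t)$ be its content at
$t$. By (\ref{eq:size}) and (\ref{eq:left}), we have $Q_1(t_0-)\leq v$
and $g\leq Z_2(s)$. Since $Q_1(t)=Q_1(t_0-)+\ell_1v+\beta R-v$ and
$Q_2(t-)\geq0$, we obtain
\begin{equation}
u\leq\ell_1v+\beta R,\qquad
R\leq g+v,\qquad
S\geq\alpha v,\qquad
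W(t)\geq u+\beta S.
\label{eq:four}
\end{equation}

Suppose first that station 1 is busy throughout $[s,t_0)$. Then
\[
S=Z_2(s)+a(g+v)-R\geq g+aR-R\geq aR-v.
\]
Together with (\ref{eq:four}), this gives $u\leq\gamma S/\alpha$, where
\[
\gamma=\ell_1+\frac{\beta}{a}+\frac{q}{a}
<\frac{1-\beta a}{a^2}+\frac{\beta}{a}+\frac qa
=\frac{1+aq}{a^2}.
\]
Hence $W(t)\geq(1+q/\gamma)u$. To obtain $\kappa<1+q/\gamma$, it
suffices to show $(\kappa-1)(1+aq)\leq qa^2$, that is,
\begin{equation}
aq^2-a^2q(1-q)\leq1-q.
\label{eq:sqrt2}
\end{equation}
Using $a\leq(1+a^2)/2$, we bound the left-hand side by
$q^2/2+a^2q(3q/2-1)$. For $q\leq2/3$, this is at most $2/9<1-q$. For
$q>2/3$, it is at most $2q^2-q$, and (\ref{eq:sqrt2}) follows from
$2q^2\leq1$.

Suppose next that station 1 is not busy at some time in $[s,t_0)$, and
let $t_1$ be the supremum of such times. By (a) and continuity,
$W(t)\leq W(t_1)\leq U(s)$ and $Z_1(t_1)=\beta(t_1-s)$. On $(t_1,t)$ we
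have $Z_1'\leq\ell_1+\beta-1\leq\beta(1-a)$. Therefore
\[
u\leq Z_1(t)\leq\beta g+\beta(1-a)v\leq\frac{U(s)}{1+a}+\frac{1-a}{a}v,
\qquad
u\leq U(s)-qv,
\]
where the last inequality comes from (\ref{eq:four}). Adding these two
bounds with weights $aq$ and $1-a$ yields
\[
\kappa u\leq\frac{q(aq+1-a^2)}{aq+1-a}\,U(s).
\]
The fraction is less than $2q$, which settles the case $q\leq1/2$. Its
denominator minus its numerator is $qa^2-(1-q+q^2)a+1-q$. This
quadratic in $a$ has discriminant $(1-\chi)^2-4\chi$ with
$\chi=q(1-q)$. For $1/2<q\leq1/\sqrt2$ we have $\chi>1/5$, so the
discriminant is negative and the fraction is again less than one. This
proves (c).

It remains to combine (a)--(c). Note that $\max\{W,U\}$ is within
constant factors of $L$. If the look-back in (a) or (c) reaches time 0,
then $t\leq cL(0)$, and the quantity to be bounded is at most $cL(0)$
by (\ref{eq:growth}). Applying (c), (b), and (a) in this order, we see
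that $M^*=\sup_{t\leq T}\max\{W(t),U(t)\}$ satisfies
$M^*\leq\max\{cL(0),\theta M^*\}$. Thus
\[
M(t)=\sup_{t'\geq t}\max\{W(t'),U(t')\}\leq cL(0).
\]
After time $t$, every batch lasts at most $cM(t)$, and by Lemma
\ref{lemma:busy} so does every period in which a station is
continuously busy. Applying (c), (b), and (a) once more, we obtain
$M(t+cM(t))\leq\theta M(t)$. Hence $L$ vanishes by time
$cL(0)/(1-\theta)$, and Lemma \ref{lemma:criterion} applies.
\end{proof}

\section{The two-station loop in heavy traffic}\label{section:loop}

By the \textit{loop} we mean the network with $K=2$,
$\lambda_1=\lambda$, $\lambda_2=0$, $P_{12}=1$, $P_{22}=0$, and
$P_{21}=p\in(0,1)$. Both stations carry the traffic
$\Lambda=\lambda/(1-p)$. We assume $\Lambda<\mu_1\leq\mu_2$ and define
the ratio of spare capacities as
\[
\eta=\frac{\mu_1-\Lambda}{\mu_2-\Lambda}\in(0,1].
\]
Let $\nu=p^2/(1-p^2)$ and $m=\lceil\nu\rceil$. We set
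$(x_0,y_0)=(1+p,1)$ and, for $k=0,1,\ldots$,
\begin{equation}
\begin{aligned}
(x_{2k+1},y_{2k+1})&=(1+p)p^k\,\big(1-(1-p)(\nu-2k),\ 1\big),\\
(x_{2k+2},y_{2k+2})&=(1+p)p^k\,\big(p,\ 1-(1-p)(\nu-2k-1)\big).
\end{aligned}
\label{eq:orbit}
\end{equation}
We then define
\begin{equation}
\eta^*(p)=\frac{x_m+py_m-(1+2p)}{x_m+y_m-(2+p)}.
\label{eq:eta*}
\end{equation}

\begin{theorem}\label{theorem:loop}
Fix $p\in(0,1)$ and $\eta\in(0,1]$. There is $\rho_0<1$, depending only
on $p$ and $\eta$, such that the following hold for
$\rho_0<\rho_1<1$.
\begin{itemize}
\item[(a)] If $\eta>\eta^*(p)$, the loop is stable.
\item[(b)] If $\eta<\eta^*(p)$ and $\nu$ is not an even integer, the
loop is unstable.
\end{itemize}
Moreover, $0\leq\eta^*(p)\leq p$, and $\eta^*(p)>0$ if and only if
$p>1/\sqrt2$.
\end{theorem}

\begin{remark}
For $1/2<p^2\leq2/3$, we have $m=2$ and (\ref{eq:eta*}) reduces to
\[
\eta^*(p)=2p-1/p.
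\]
As $p\to1$, both the numerator and the denominator of (\ref{eq:eta*})
tend to $4e^{-1/4}-3>0$, so that $\eta^*(p)\to1$.
\end{remark}

The mechanism is as follows. Three batches circulate in the loop, and
the external arrivals equalize their sizes. The faster station 2 slowly
gains on station 1, until it returns two batches during one service at
station 1. These merge into a batch $1+p$ times as large as before. If
$p>1/\sqrt2$, station 2 holds this batch so long that station 1 runs
out of work. A third batch later forms, and the process repeats. The
threshold $\eta^*(p)$ is the ratio of the capacities that the two
stations lose in one such round.

We choose the time unit so that $\mu_1=1$, and we write $\mu_2=1+\eps$
and $h=1/(1+\eps)$. A fluid solution has a \textit{joint start} in
state $(x,y)$ at time $t$ if both stations start batches at $t$, of
sizes $x=Z_1(t)$ and $y=Z_2(t)$. There are three types.
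\begin{itemize}
\item[(A)] $hy<x$. Station 2 empties after time $hy$ and stays empty
until station 1 finishes. By (F1)--(F3), a joint start in state
$(\lambda x+py,\ x)$ occurs after time $x$.
\item[(B)] $x<(1-\lambda)hy$. The content $Q_1$ reaches zero after time
$x/(1-\lambda)$ and stays there until station 2 finishes. A joint start
in state $(py,\ x+\lambda hy)$ occurs after time $hy$.
\item[(C)] $(1-\lambda)hy\leq x\leq hy$.
\end{itemize}
We call the transitions in the first two cases \textit{steps}.

Consider first the limiting values $h=1$ and $\lambda=1-p$. Direct
substitution in (\ref{eq:orbit}) shows that $(x_i,y_i)$, $i<m$, is of
type A for even $i$ and of type B for odd $i$, and that the step leads
to $(x_{i+1},y_{i+1})$. Also $py_m\leq x_m\leq y_m$, where $x_m=py_m$
only if $\nu$ is an odd integer and $x_m=y_m$ only if $\nu$ is an even
integer. A step A preserves $x+py$ and adds $(1-p)(x-y)>0$ to $x+y$. A
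step B preserves $x+y$ and adds $(1-p)(py-x)>0$ to $x+py$. Thus the
denominator of (\ref{eq:eta*}) is positive, and the numerator is zero
for $m=1$ and positive for $m\geq2$. The latter means $p>1/\sqrt2$.
Finally, $\eta^*(p)\leq p$ is equivalent to $x_m\leq1+p$, which holds
by (\ref{eq:orbit}). This proves the last sentence of Theorem
\ref{theorem:loop}.

Note that
\begin{equation}
\lambda+p\mu_2-\mu_1=(p-\eta)(\mu_2-\Lambda).
\label{eq:netput}
\end{equation}
For $\eta\geq p$, the loop is therefore stable by Theorem
\ref{theorem:drift}. From now on, we fix $\eta<p$. Then
$\rho_1=1-\eta\eps/(1-\eta)$, so that heavy traffic means
$\eps\to0$. We have $\lambda=1-p+O(\eps)$ and, by (\ref{eq:netput}),
$(1-\lambda)h<p$. In the rest of this section, $\eps$ is sufficiently
small, and constants in $O(\cdot)$ for fluid solutions depend only on
$p$ and $\eta$.

We define
\[
F(x,y)=(x+py)-\eta(x+y),\qquad
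G=\frac{F(x_m,y_m)}{F(x_0,y_0)}.
\]
Because $\eta<p$, $F$ is within constant factors of $x+y$. By
(\ref{eq:eta*}), $G-1$ has the sign of $\eta^*(p)-\eta$. It follows
from (\ref{eq:ZQ}) that
\begin{equation}
(Z_1+pZ_2)'=(1-p)(\Lambda-Y_1'),\qquad
F(Z_1,Z_2)'=(1-p)\big[(\mu_1-Y_1')-\eta(\mu_2-Y_2')\big].
\label{eq:F}
\end{equation}
Thus $F$ is nonincreasing while station 1 is busy and nondecreasing
while station 2 is busy. The main task is to describe what follows a
joint start of type C.

\begin{lemma}\label{lemma:C}
Suppose that a fluid solution has a joint start of type C in state
$(x,y)$ at time 0. Then it has a joint start in some state $(x',y')$ at
a time $t$ with $x\leq t=O(x/\eps)$, station 1 is busy on $[0,t)$, and
one of the following holds.
\begin{itemize}
\item[(i)] $x'/y'=1+p+O(\eps)$ and $F(x',y')/F(x,y)=1+O(\eps)$.
\item[(ii)] $y/x=1+O(\sqrt\eps)$ and $y'/x'=1+O(\sqrt\eps)$.
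\end{itemize}
\end{lemma}

\begin{proof}
We scale so that $x=1$, which gives $1\leq y=O(1)$.

We first define $t$. Let $t^*$ be the first time when station 2 is not
busy. On $[0,t^*]$, $Z_1$ is increasing by (\ref{eq:netput}) and
$Z_2'\leq-\eps$. In particular, $t^*\leq y/\eps$. If $s<t^*$ and the
batch in service at station 2 at time $s$ started at $\tau$, then
$s-\tau<hZ_2(\tau)\leq hy$, so that
\[
Q_1(s)\geq Z_1(\tau)-(1-\lambda)(s-\tau)>1-(1-\lambda)hy\geq0.
\]
Also $Q_1(t^*)=Z_1(t^*)\geq1$. Hence station 1 is busy on $[0,t^*]$.
Station 2 stays empty from $t^*$ until station 1 ends its current
batch, and that epoch is a joint start. We let $t>0$ be the first joint
start with $Q_2(t-)=0$. A first one exists because each joint start in
$[0,t^*]$ begins a batch of length $Z_1\geq1$ at station 1.

Since $y'=Z_2(t)=\xi_1(t-)$, station 1 has a batch $(\sigma,t)$ of size
$y'$, and $\sigma\leq t^*$. Both stations are busy on $[0,\sigma)$,
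where $Z_1$ and $Z_2$ have slopes $O(\eps)$. Therefore $Z_1$, $Z_2$,
and all batch sizes are $O(1)$ up to time $t$, and $t=O(1/\eps)$.
Because $Z_2'\geq-\eps$ on $(\sigma,t)$, we have
\begin{equation}
Z_2(\sigma)-O(\eps)\leq y'\leq Z_1(\sigma).
\label{eq:end}
\end{equation}

Let $T=\eps^{-1/2}$. If $\sigma\leq2T$, then (\ref{eq:end}) gives
$y-O(\sqrt\eps)\leq y'\leq1+O(\sqrt\eps)$, and (\ref{eq:F}) gives
$x'+py'=1+py+O(\sqrt\eps)$. Since $y\geq1$, (ii) holds.

We now assume $\sigma>2T$ and prove (i). Let $z_j=Z_j(\sigma)$. We have
$Z_j=z_j+O(\sqrt\eps)$ on $[\sigma-2T,\sigma]$, $z_1\geq1$, and
$z_2\leq z_1+O(\eps)$ by (\ref{eq:end}). The batches in service at
station 2 in this interval have sizes at most $z_2+O(\sqrt\eps)$. By
(F3), every batch that station 1 starts in this interval has size at
least
\[
z_1-pz_2-O(\sqrt\eps)\geq(1-p)/2.
\]
These batches are thus finite in number and consecutive. We denote them
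by $(\sigma_k,\sigma_{k+1})$, $k\leq n$, where $\sigma_n=\sigma$ and
$\sigma_{n+1}=t$, and we denote their sizes by $u_k$. By (F3), station 2
does not split them. Let $\tau_k\geq\sigma_{k+1}$ be the time when
batch $k$ enters service at station 2. We claim that
\begin{equation}
\tau_k<\sigma_{k+2}
\qquad\mbox{for all $k\leq n-1$ with $\sigma_k\geq\sigma-T$}.
\label{eq:alternate}
\end{equation}
For $k=n-1$, this follows from $Q_2(t-)=0$. Suppose that
$\tau_k\geq\sigma_{k+2}$ for some other $k$ in this range. If station 2
starts no batch in $[\sigma_k,\sigma_{k+1})$, then
$\tau_{k-1}\geq\sigma_{k+1}$, and we replace $k$ by $k-1$. Station 2 is
busy and its batches have length $O(1)$. After $O(1)$ replacements, we
thus have $\tau_k\geq\sigma_{k+2}$ and a start at station 2 in
$[\sigma_k,\sigma_{k+1})$. The first property gives
$Z_2(\sigma_{k+2})\geq u_k+u_{k+1}$. The second gives
$\xi_2(\sigma_{k+1}-)\leq(1+\eps)u_k$, and hence
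$u_{k+1}\geq z_1-pu_k-O(\sqrt\eps)$. It follows that
\[
z_2\geq z_1+(1-p)u_k-O(\sqrt\eps)\geq z_1+(1-p)^2/2-O(\sqrt\eps),
\]
which contradicts $z_2\leq z_1+O(\eps)$. This proves
(\ref{eq:alternate}).

Apart from the first index in this range, station 2 therefore serves
each batch alone. It is busy up to $\tau_{n-1}$, so it releases batch
$k\leq n-2$ at time $\tau_{k+1}\in[\sigma_{k+2},\sigma_{k+3})$. The
feedback of batch $k$ could join batch $k+2$ of station 1 only if
$\tau_{k+1}=\sigma_{k+2}$. In that event, $\sigma_{k+2}<t$ would be a
joint start with $Q_2(\sigma_{k+2}-)=0$, contrary to the choice of $t$.
The feedback thus joins batch $k+3$, and we obtain
\begin{equation}
u_{k+3}=\lambda u_{k+2}+pu_k\quad(k+3\leq n),\qquad
x'=\lambda u_n+p(u_{n-1}+u_{n-2}),\qquad y'=u_n.
\label{eq:recursion}
\end{equation}
The differences $d_k=u_{k+1}-u_k$ satisfy
\[
d_{k+2}+pd_{k+1}+pd_k=O(\eps).
\]
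Both roots of $\zeta^2+p\zeta+p$ have modulus $\sqrt p<1$, and the
number of indices for which the recursion holds is of order $T$. Hence
$d_{n-2}$ and $d_{n-1}$ are $O(\eps)$, and (\ref{eq:recursion}) yields
$x'/y'=1+p+O(\eps)$. The time in $[0,t]$ during which station 2 is not
busy is at most $u_n-hu_{n-1}=O(\eps)$. By (\ref{eq:F}), $F$ changes by
$O(\eps)$, which completes the proof of (i).
\end{proof}

\begin{lemma}\label{lemma:steps}
A step B never leads to a joint start of type B. Furthermore, let
$i\in\{0,1\}$ and $b>0$. From a joint start in state
$b[(x_i,y_i)+O(\sqrt\eps)]$, at most $m+1$ steps lead to a joint start
in state $b[(x_m,y_m)+O(\sqrt\eps)]$ that is not of type B. If $\nu$ is
not an even integer, this joint start is of type C and alternative (i)
of Lemma \ref{lemma:C} holds for it.
\end{lemma}

\begin{proof}
After a step B from $(x,y)$, we have $x'=py$ and $y'=x+\lambda hy<y$.
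Thus $(1-\lambda)hy'<x'$, which is the first assertion. The steps and
the inequalities that define the types differ from their limiting
versions by $O(\eps)$, and the inequalities are strict at $(x_k,y_k)$
for $k<m$. Hence $m-i$ steps lead to a state
$b[(x_m,y_m)+O(\sqrt\eps)]$. This state can be of type B only if
$x_m=py_m$. The limiting map B fixes such a point, so one more step
gives the second assertion. If $\nu$ is not an even integer, then
$x_m<y_m$, which excludes both type A and alternative (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:loop}(a)]
Here $G<1$. We call a joint start \textit{calm} if it is not of type B
and $y/x\geq1-\eps^{1/3}$.

We first show that every fluid solution reaches zero or a calm joint
start by time $cL(0)$. By Lemma \ref{lemma:busy}, station 2 is not busy
at some time $t\leq cL(0)$. Either $L(t)=0$, or station 1 is busy and
the end of its batch is a joint start. A step A changes $y/x<1+\eps$ to
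$1/(\lambda+py/x)\geq1-O(\eps)$, so its outcome is calm or of type B.
Joint starts of type C are calm. By Lemma \ref{lemma:steps}, steps A and
B thus alternate until a calm joint start occurs. A step B followed by
a step A adds $\lambda(1+h)$ to $x/y$, whereas type B requires $x/y<p$.
The number of these steps is therefore bounded, and (\ref{eq:growth})
gives the required time bound.

From a calm joint start, a step A leads to $y/x=1+O(\eps^{1/3})$, which
is not of type B and is therefore calm. Alternative (ii) of Lemma
\ref{lemma:C} also leads to a calm joint start. Consider a run of such
transitions that starts with $F=F_0$ and is continued up to and
including the first occurrence of alternative (i). Station 1 is busy
throughout. By (\ref{eq:F}), $F\leq F_0$ and $Z_1+pZ_2$ decreases at a
fixed positive rate, so the run lasts at most $cF_0$. Each transition
lasts at least $x$, and $y=O(x)$ at calm joint starts. If the run has
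infinitely many transitions, $L$ therefore vanishes at its end.

Otherwise, Lemma \ref{lemma:steps} with $i=0$ leads, within a further
time $cF_0$, to a calm joint start with $F\leq(G+O(\sqrt\eps))F_0$. The
factor is less than one for small $\eps$. Summing a geometric series,
we find that $L$ vanishes by time $cL(0)$. Lemma \ref{lemma:criterion}
applies.
\end{proof}

We prove part (b) in a slightly more general form, which is needed in
the next section. By a \textit{relay} we mean an additional station
with $V=0$ and with $H$ equal to a constant $h_0>0$.

\begin{lemma}\label{lemma:relay}
Assume that $\eta<\eta^*(p)$, $\nu$ is not an even integer, and $\eps$
is sufficiently small. Let the customers fed back from station 2 pass
through a fixed number of relays in series, possibly none, before they
reach station 1. Then the network is unstable for all sufficiently
small $h_0$.
\end{lemma}

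\begin{proof}
Here $G>1$, and we fix $G_0\in(1,G)$. We call a state $(x,y)$
\textit{admissible} if $|x/y-x_1/y_1|\leq\sqrt\eps$.

Consider a fluid solution of the loop that has an admissible joint start
with $F=1$ at time 0. We apply Lemma \ref{lemma:steps} with $i=1$, then
Lemma \ref{lemma:C}(i), and then one step A. This leads to a joint
start with $x/y=x_1/y_1+O(\eps)$ and $F=G+O(\sqrt\eps)$. By
(\ref{eq:F}), $F$ is monotone during each of these transitions. For
fixed small $\eps$, there are thus $T<\infty$ and $c_0>0$ with the
following property.
\begin{itemize}
\item[$(*)$] Every such fluid solution completes, by time $T$, a step A
that ends with $|x/y-x_1/y_1|<\sqrt\eps$ and $F>G_0$. Until then,
$Z_1+Z_2\geq F\geq c_0$.
\end{itemize}

In the actual network, a joint start is an epoch when stations 1 and 2
both start batches and these contain all customers in the network. We
start the network at an admissible joint start. We use the same arrival
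process and the same sequences of service and routing variables for all
initial states and all $h_0$, and we fix an outcome for which they obey
the strong law of large numbers.

We claim that there are $r_0<\infty$ and $h_1>0$, depending on the
outcome, such that the following holds for $h_0\leq h_1$. Suppose that
an admissible joint start with $F=r$ occurs at a time at most
$(T+1)r/(G_0-1)$, where $r$ is at least $r_0$ and at least the initial
value of $F$. Then an admissible joint start with $F\geq G_0r$ occurs
within a further time $(T+1)r$, and $L\geq c_0r/2$ in between.

Otherwise, there are counterexamples with $r=r_n\to\infty$ and
$h_0\to0$. We observe them from the joint start in question. They have
used only $O(r_n)$ terms of the fixed sequences, so they are regular at
stations 1 and 2. A relay preserves order, never splits a batch, and
holds a customer for at most two services, each of length
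$O(h_0r_n)=o(r_n)$. By Lemma \ref{lemma:limit}, a subsequence converges
to a fluid solution of the loop, to which $(*)$ applies. In its final
step A, station 2 is empty on an interval of positive length that ends
when station 1 finishes. In the middle of this interval, the actual
station 2 holds $o(r_n)$ customers, and it receives none until station
1 finishes. By that epoch, station 2 and the relays are exactly empty.
The epoch is therefore an actual joint start, and its scaled state
converges to the state in $(*)$. Together with the lower bound on $L$
in Lemma \ref{lemma:limit}, this contradicts the choice of the
counterexamples and proves the claim.

We choose deterministic $\bar r$ and $\bar h>0$ such that $r_0\leq\bar
r$ and $h_1\geq\bar h$ with positive probability. Let $h_0\leq\bar h$,
and start with $F\geq\bar r$. On this event, the claim yields by
induction admissible joint starts at times $t_k$ with values $F_k$ such
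that
\[
F_{k+1}\geq G_0F_k,\qquad
t_{k+1}\leq t_k+(T+1)F_k\leq\frac{(T+1)G_0F_k}{G_0-1}
\leq\frac{(T+1)F_{k+1}}{G_0-1},
\]
and $L\geq c_0F_k/2$ on $[t_k,t_{k+1}]$. Since $F_k\to\infty$ forces
$t_k\to\infty$, we have $\liminf_{t\to\infty}L(t)/t>0$.

Finally, any admissible state $(x,y)$ with large integer entries is
reached from the empty network with positive probability. Indeed, let
exactly $y$ customers arrive during the service of the first customer
at station 1. During their service, let exactly $x$ customers arrive
and let the first customer leave the network from station 2.
\end{proof}

Lemma \ref{lemma:relay} without relays is Theorem
\ref{theorem:loop}(b), so the proof of Theorem \ref{theorem:loop} is
complete.

\section{Applications to general routing graphs}\label{section:graphs}

Let $\mathcal{G}$ be a directed graph on $\{1,2,\ldots,K\}$, possibly
with self-loops. We say that a network is \textit{routed on}
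$\mathcal{G}$ if $P_{ij}=0$ whenever $(i,j)$ is not an edge.

\begin{theorem}\label{theorem:graphs}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Every network that is routed on $\mathcal{G}$ and satisfies
(\ref{eq:traffic}) is stable.
\item[(ii)] $\mathcal{G}$ has no directed cycle through two or more
stations.
\end{itemize}
If (ii) fails, some network that is routed on $\mathcal{G}$ and
satisfies (\ref{eq:traffic}) is unstable.
\end{theorem}

\begin{proof}
Under (ii), Theorem \ref{theorem:acyclic} gives (i). Otherwise, we take
a simple cycle of length at least two. We use two consecutive stations
on it as stations 1 and 2 of the loop and the others as relays. Stations
off the cycle receive no traffic. Let $p=4/5$, so that $\nu=16/9$ and
$\eta^*(p)=7/20$, and let $\eta=1/3$. For small $\eps$ and $h_0$,
(\ref{eq:traffic}) holds and the network is unstable by Lemma
\ref{lemma:relay}.
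\end{proof}

\begin{corollary}
The constant $1/\sqrt2$ in Theorem \ref{theorem:two} cannot be
increased.
\end{corollary}

\begin{proof}
Theorem \ref{theorem:loop}(b) applies whenever $1/2<p^2<2/3$ and
$\eta<2p-1/p$.
\end{proof}

\begin{corollary}\label{corollary:slow}
Every network satisfying (\ref{eq:traffic}) can be made stable by
adding a nonnegative constant, depending on the station, to each $H$.
Conversely, there are stable networks that become unstable when one
server is made faster.
\end{corollary}

\begin{proof}
We discard stations with $\Lambda_j=0$ and choose the constants so that
all loads equal $\rho=\max_j\rho_j$. We then have
$\sum_i\mu_iP_{ij}=(\Lambda_j-\lambda_j)/\rho\leq\mu_j-\lambda_j$, and
Theorem \ref{theorem:drift} applies. For the second assertion, take the
loop with $p=4/5$ and $\rho_1$ close to one. It is stable for
$\mu_2=\mu_1$. For $\mu_2=\mu_1+2(\mu_1-\Lambda)$, we have
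$\eta=1/3<7/20$, and it is unstable.
\end{proof}

For a nonmonotone stability region in a multiclass network, see
\cite{Dumas97}. Corollary \ref{corollary:slow} exhibits one with a
single class and two stations.

\section{Remarks on the remaining cases}

Theorem \ref{theorem:graphs} settles the question for routing graphs,
but we have not determined the whole stability region of the loop for
$p>1/\sqrt2$. Theorem \ref{theorem:loop} locates its boundary only in
the limit $\rho_1\to1$ with $\eta$ fixed, and only on the side
$\rho_2\leq\rho_1$. For $p^2\in\{2/3,4/5,6/7,\ldots\}$, we have proved
part (a) only. At these values $x_m=y_m$, so the two stations may stay
synchronized and the third batch need not form. Theorem
\ref{theorem:two} does not cover two stations with self-loops.

The absence of a limit on the batch size is essential to our
instability proofs. With a fixed limit, as in \cite{DaiLi03}, the held
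amounts $\xi_j$ vanish on the fluid scale. In exchange, the overhead
$V$ then enters the traffic condition.

\appendix

\section{Proof of Lemma \ref{lemma:limit}}\label{appendix:limit}

All quantities in this appendix are scaled by $r_n$. By regularity, a
batch of size $k$ at station $j$ lasts $k/\mu_j+o(1)$, and the batches
overlapping a given bounded interval have bounded sizes.

Let $\Gamma_j^n$ be the closed set of times that are not interior to a
service at station $j$. We include the start of the service in progress
at time 0 and ignore earlier times. Along a subsequence, $\Gamma_j^n$
converges to a closed set $\Gamma_j$, in the sense that the distance
functions converge locally uniformly. We take as fluid batches the
bounded complementary intervals of $\Gamma_j$ that end after time 0.
They are exactly the limits of the actual services of nonvanishing
length that end after time 0 in the limit.

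Let $\xi_j^n(t)$ be the size of the batch in service multiplied by the
elapsed fraction of its service time. Let $Q_j^n(t)$ be the number of
customers at station $j$ minus $\xi_j^n(t)$. Let $Y_j^n(t)$ be the
number of departures from $j$ in $(0,t]$ plus
$\xi_j^n(t)-\xi_j^n(0)$. Regularity gives
\[
0\leq Y_j^n(t)-Y_j^n(s)\leq\mu_j(t-s)+o(1),\qquad s\leq t.
\]
Along a further subsequence, $Y_j^n$ thus converges locally uniformly to
a $\mu_j$-Lipschitz function $Y_j$, and
$Q_j^n(0)+\sum_iP_{ij}\xi_i^n(0)$ converges to a limit $Z_j(0)$. With
$Z_j$ defined by (\ref{eq:ZQ}), counting arrivals and departures yields
\begin{equation}
Q_j^n(t)=Z_j(t)-\sum_iP_{ij}\xi_i^n(t)+o(1).
\label{eq:prelimit}
\end{equation}
Counting external arrivals and exits shows that the number in the
network is $\sum_jZ_j(t)+\sum_i(1-\sum_jP_{ij})\xi_i^n(t)+o(1)$, which
gives the stated lower bound.

Let $t_n\to t>0$, and let $g_n$ be the last point of $\Gamma_i^n$ not
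exceeding $t_n$. Then $\xi_i^n(t_n)=\mu_i(t_n-g_n)+o(1)$. Any limit
point $g$ of $g_n$ lies in $\Gamma_i$, and $(g,t)$ does not meet
$\Gamma_i$. Hence every limit point of $\xi_i^n(t_n)$ is $\xi_i(t-)$ or
$\xi_i(t)$. This proves the stated pointwise convergence. It also
proves $Q_j\geq0$ and (F2), first at times when no batch ends and then
everywhere by right-continuity.

At a point of $\Gamma_j^n$, $Q_j^n$ equals the size of the batch that
starts there, or zero if the server is idle. Taking limits in
(\ref{eq:prelimit}) gives (F3). In the same way, we obtain
$Q_j(s-)\leq\mu_j(s'-s)$ for any points $0<s<s'$ of $\Gamma_j$. If
station $j$ is not busy at $t$, such pairs exist arbitrarily close to
$t$ on its right. Right-continuity then gives (F1).

With transfer times, the customers who have reached $j$ from $i$ by
time $t$ are those of the batches that ended by some time $t-o(1)$.
Thus (\ref{eq:prelimit}) holds with $\xi_i^n(t)$ replaced by
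$\xi_i^n(t-o(1))$, and the rest of the proof is unchanged.

\section{Proof of Lemma \ref{lemma:criterion}}\label{appendix:criterion}

We first show that a fluid solution stays at zero once it reaches zero.
Suppose that $L(t_1)>0$, and let $t_0$ be the supremum of the zeros of
$L$ before $t_1$. By (\ref{eq:growth}), $t_0<t_1$ and
$L(t_0+\delta)\leq c\delta$ for $\delta>0$. By assumption, $L$ then has
a zero in $[t_0+\delta,t_0+c\delta]$, which is impossible for small
$\delta$. Hence $L(t)=0$ for all $t\geq cL(0)$.

Let $X(t)$ record, for each station, the numbers waiting and in service
and the residual service time. This is a strong Markov process. Let
$|X|$ be the sum of its entries. We take initial states with
$|X(0)|=r_n\to\infty$ and drive them by the same random sequences. The
initial services end by time $r_n$. By the strong law of large numbers,
the paths observed from time $2r_n$ are almost surely regular. Lemma
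\ref{lemma:limit} thus gives a constant $T$, independent of the initial
states, such that $|X(Tr_n)|/r_n\to0$ almost surely.

Let $A(t)$ count all external arrivals, and let $R_j(t)$ be the renewal
counting process generated by the variables $H_{j,1},H_{j,2},\ldots$ of
station $j$. At most $J_j=R_j(t)+1+\lceil r_n\rceil+A(t)$ customers
begin service at $j$ by time $t$. Hence
\begin{equation}
|X(t)|\leq r_n+A(t)+\sum_j\sum_{k=1}^{J_j}(H_{j,k}+V_{j,k}),
\label{eq:UI}
\end{equation}
where $V_{j,k}$ is the $k$th overhead at station $j$. For $t=Tr_n$, the
right-hand side divided by $r_n$ converges almost surely. By Wald's
identity and the elementary renewal theorem, its mean converges to the
same constant, so it is uniformly integrable. Therefore
$\E[|X(Tr_n)|]/r_n\to0$. Since the initial states were arbitrary, there
is $r^*$ such that
\[
\E\big[\,|X(T|x|)|\ \big|\ X(0)=x\big]\leq|x|/2,\qquad |x|>r^*.
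\]
Sampling the process at these successive times, we see that the mean
time to reach $\{|X|\leq r^*\}$ from $x$ is at most $2T|x|$.

From any state in this set, the network is empty after a fixed time
$t^*$ with probability bounded away from zero. Indeed, it suffices that
no external arrival occurs, that every customer leaves within $K$
further visits, and that the variables $H$ and $V$ involved stay below
a suitable constant. By (\ref{eq:UI}), $\E[|X(t^*)|]$ is bounded over
these initial states. A geometric number of trials thus empties the
network, and the mean time needed from $x$ is at most a constant
multiple of $1+|x|$. At the beginning of a busy cycle, $|X|=1+H+V$ has
a finite mean. The busy cycle therefore has a finite mean.

\end{document}
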